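# Solving banded sums of monotone elements in subpolynomially many evaluation rounds, with an extension to constrained nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study equations whose mapping is a sum of $m$ unknown monotone elements. The elements are arranged in a known pattern of bounded width, such as a band, and one round evaluates each element at one point. Given bounds on the norm of a solution and on the element values, we show that $2^{O(\sqrt{\log m})}$ rounds, times a logarithmic factor, suffice to halve a global error measure of the regularized equation. For Hölder continuous mappings and box constraints, a feasible point with residual at most $\varepsilon$ is therefore found in $m^{o(1)}\log^2(1/\varepsilon)$ rounds. Lipschitz continuity is not required, and the size constants of the problem enter only through logarithms. The same bound holds for minimizing a banded sum of nonsmooth convex elements. For banded diagonally dominant equations with known coupling constants, values of the full mapping suffice. The method is deterministic. Our bounds count evaluations only, not arithmetic or storage.

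**KEYWORDS** banded systems, evaluation complexity, nonlinear monotone equations, partial separability, rank reduction

**MSC CLASSIFICATION** 47H05, 65H10, 90C25, 90C60

## 1 | INTRODUCTION

### 1.1 | Constrained nonlinear monotone equations

Our starting point is the problem

$$Q(x)=0,\qquad x\in C, \tag{1}$$

in which $C\subseteq\mathbb R^n$ is closed and convex, and $Q:\mathbb R^n\to\mathbb R^n$ is continuous and monotone.

Conjugate gradient projection methods attack (1) with the hyperplane step of Solodov and Svaiter [1]. Yuan et al. [2] proposed a Dai-Liao-style method of this kind and proved its convergence without Lipschitz continuity; see also [3]. Under Lipschitz continuity, together with an error bound or strong monotonicity, they showed that the distance to the solution set after $k$ steps is $O(k^{-1/2})$.

The known bounds for general monotone mappings are polynomial either in the accuracy or in the dimension. Suppose that $C=\mathbb R^n$, that $Q$ is $L$-Lipschitz, and that a solution lies within distance $R$. Anchored methods then reach residual $\varepsilon$ with about $LR/\varepsilon$ evaluations, which is optimal in high dimension [4, 5]. Cutting plane methods depend logarithmically on $\varepsilon$, but polynomially on $n$ [6].

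### 1.2 | Banded sums of monotone elements

The large systems on which projection methods are tested have much more structure. All ten test equations in [2] are diagonal or tridiagonal, and that paper closes by suggesting that large problems be split into parts handled in parallel. We therefore consider

$$Q(x)=\sum_{i=1}^m E_i^\top A_i(E_ix), \tag{2}$$

where $E_ix=x_{S_i}$ selects the coordinates in a known set $S_i$, and each *element* $A_i$ is an unknown monotone mapping on $\mathbb R^{S_i}$. This is the monotone form of partial separability [7]. As in frontal elimination [8], define the fronts

$$F_j=(S_1\cup\dots\cup S_j)\cap(S_{j+1}\cup\dots\cup S_m).$$

The pattern has *width at most $s$* if $|S_i|\le s$ and $|F_j|\le s$ for all $i,j$. If every $S_i$ lies within $s$ consecutive indices, this holds after sorting the elements by their smallest index.

In one *round*, a method chooses a point $\xi_i$ for every $i$ and receives the values $A_i(\xi_i)$. A round thus takes as many element evaluations as one evaluation of (2). Computation on data already received is not counted.

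Earlier work uses such structure in several ways. A banded Jacobian can be estimated or updated cheaply [9, 10], which gives fast local convergence for smooth regular equations. For sums of convex elements, Dong et al. [11] obtained the global bound $O(\bar m\log(\bar m/\varepsilon))$, where $\bar m=\sum_i|S_i|$ and $\varepsilon$ is a relative accuracy. Their queries are chosen one after another. They also point out that an interior point method needs $\tilde O(\sqrt{\bar m})$ iterations, each querying all elements, and that long chains are difficult for gradient methods. This is the work closest to ours.

For general finite sums of monotone mappings, the optimal bounds are polynomial in $1/\varepsilon$ [12]. For chains of convex stages of fixed dimension, the bounds for dual dynamic programming are polynomial in $1/\varepsilon$ and in the number of stages [13]. Scaling and iterative refinement give logarithmic dependence on $\varepsilon$ for certain sums of univariate convex functions [14, 15].

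### 1.3 | Motivation and main contributions

Three questions arise. (i) On a banded problem, must the number of rounds grow like a power of the length, of the condition number, or of $1/\varepsilon$? (ii) If not, is smoothness or a potential needed? (iii) Can a constraint such as $x\ge0$ be included?

With logarithms to base 2 and a sufficiently large absolute constant $c_0$, put

$$\Psi(m,s)=2^{\,c_0\left(s\sqrt{\log m}+s^2\log\log m\right)}. \tag{3}$$

For fixed $s$ this is $2^{O(\sqrt{\log m})}$. It remains $m^{o(1)}$ whenever $s=o(\sqrt{\log m/\log\log m})$. Our answers concern the model (2), with known bounds on a solution and on the element values.

- **Method.** We compare every pair of solutions that remain consistent with the observations. Along a pattern of width $s$, the comparisons form a sequence of kernels of rank at most $2s+2$. A recursion makes this sequence almost nondecreasing on short intervals and then lowers its rank by Gaussian elimination.
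- **Theory.** The regularized equation is solved in $\Psi(m,s)$ rounds times a squared logarithm, even for discontinuous elements (Theorem 2). For Hölder continuous $Q$ and a box $C$, problem (1) obeys a bound of the same form (Theorem 3). To our knowledge, no earlier bound for this class is both subpolynomial in $m$ and polylogarithmic in the accuracy and conditioning.
- **Applications.** For convex minimization at fixed width, the factor $\sqrt m$ of the interior point approach becomes $m^{o(1)}$. We also treat diagonally dominant equations using only values of $Q$, and nonexpansive recursions.

The local step combines the lifting behind Fitzpatrick's function [16] with the center of gravity method [17, 18]. The elimination step is Wedderburn's formula [19], and the constraint is handled by penalization and Tikhonov regularization. The new ingredient is the recursion analyzed in Theorem 1.

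Section 2 presents the method and its analysis. Section 3 treats problem (1), Section 4 gives the applications, and Section 5 lists what remains open.

## 2 | A RANK-REDUCTION METHOD

### 2.1 | Algorithm framework and properties

For a given $\mu>0$, we first consider

$$0\in\mu x+\sum_{i=1}^mE_i^\top A_i(E_ix). \tag{4}$$

In this section the elements may be set-valued, and an evaluation returns an arbitrary member of $A_i(\xi)$. The numbers $R,G>0$ below are known.

**Assumption 1.** The sets $S_1,\dots,S_m$ cover $\{1,\dots,n\}$ and have width at most $s$. Moreover $m\ge4$, which can be arranged by appending zero elements.

**Assumption 2.** Each $A_i$ is monotone. For $\|\xi\|\le R$, the set $A_i(\xi)$ is nonempty and its members have norm at most $G$.

**Assumption 3.** Problem (4) has a solution $x^\mu$ with $\|x^\mu\|\le R$.

A *candidate* is a guess for the solution together with the element values there. The set of all candidates is

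$$\Omega_0=\Big\{z=(x,u_1,\dots,u_m):\ \|x\|\le R,\ \|u_i\|\le G,\ \mu x+\sum_iE_i^\top u_i=0\Big\}.$$

Whenever an evaluation returns $g\in A_i(\xi)$, we discard all candidates that violate

$$(g-u_i)^\top(\xi-E_ix)\ge0. \tag{5}$$

The others *survive*. By monotonicity, a candidate $z^\mu$ formed from $x^\mu$ and element values satisfying (4) always survives.

For candidates $z,z'$ and a set $J$ of elements, define

$$c_i(z,z')=(u_i-u_i')^\top E_i(x-x'),\qquad N_J(z,z')=\sum_{i\in J}\max\{0,-c_i(z,z')\}.$$

We call $N_J$ the *defect*, and write $N$ when $J=\{1,\dots,m\}$. Let $V_i$ be the set of variables whose last occurrence is in $S_i$, and put

$$e_i(z,z')=\mu\|(x-x')_{V_i}\|^2,\qquad I_j=\sum_{i\le j}(c_i+e_i),\quad 0\le j\le m.$$

A kernel $M:U\times U\to\mathbb R$ has *rank at most $r$* if $M(z,z')=X(z)^\top Y(z')$ for some maps $X,Y:U\to\mathbb R^r$.

**Lemma 1.** *Each $I_j$ has rank at most $2s+2$ on $\Omega_0$. For all $z,z'\in\Omega_0$,*

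$$|I_j(z,z')|\le N(z,z'),\qquad \mu\|x-x'\|^2\le N(z,z'). \tag{6}$$

*Proof.* Let $\pi=\sum_{i\le j}E_i^\top u_i$, and define $\pi'$ likewise. Then $\sum_{i\le j}c_i=(\pi-\pi')^\top(x-x')$.

If a variable $t$ occurs in none of $S_1,\dots,S_j$, then $\pi_t=\pi'_t=0$. If $t\in V_1\cup\dots\cup V_j$, then $\pi_t-\pi_t'=-\mu(x_t-x_t')$, so its contribution cancels the corresponding term of $\sum_{i\le j}e_i$. Only the front remains:

$$I_j(z,z')=\sum_{t\in F_j}(\pi_t-\pi_t')(x_t-x_t').$$

Expanding gives a function of $z$, a function of $z'$, and $2|F_j|$ products. This proves the rank bound and shows that $I_0=I_m=0$.

Since $e_i\ge0$, we have $I_j\ge-N$ and $I_j=-\sum_{i>j}(c_i+e_i)\le N$. Finally, $\mu\|x-x'\|^2=\sum_ie_i=-\sum_ic_i\le N$. □

It is therefore enough to make the defect small for all surviving pairs. The next lemma does this for one element, to a prescribed relative accuracy. We use Grünbaum's theorem [18]: a half-space whose boundary passes through the centroid of a bounded convex set of positive volume contains at most a fraction $1-1/e$ of that volume.

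**Lemma 2.** *Let $0<\eta<1$ and $\lambda>0$. Let $U\subseteq\Omega_0$ be a known nonempty set with $|c_i|\le\lambda$ on $U\times U$. There is a procedure $\mathrm{Prune}(i,U,\lambda)$ that evaluates $A_i$ at most*

$$\Big(1+\frac{20}{\eta}\Big)^{2s+2}\Big[1+3(2s+1)\ln\Big(2+\frac{160GR}{\eta\lambda}\Big)\Big] \tag{7}$$

*times, after which $c_i(z,z')\ge-\eta\lambda$ for all surviving $z,z'\in U$.*

*Proof.* Lift each $z\in U$ to $\hat z=(E_ix,\,u_i,\,u_i^\top E_ix,\,1)$, and define the symmetric bilinear form

$$B\big((\xi,u,t,\zeta),(\xi',u',t',\zeta')\big)=t\zeta'+t'\zeta-\xi^\top u'-\xi'^\top u.$$

Then $B(\hat z,\hat z')=c_i(z,z')$. Let $K$ be the convex hull of the lifted points. By bilinearity, $|B|\le\lambda$ on $K\times K$.

For $y=(\xi,u,t,1)\in K$, we have $\|\xi\|\le R$. One evaluation $g\in A_i(\xi)$ gives the linear function $\varphi=B((\xi,g,\xi^\top g,1),\cdot)$, which satisfies

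$$\varphi(y)=t-\xi^\top u=\tfrac12B(y,y),\qquad |\varphi|\le4GR\ \text{ on }K. \tag{8}$$

By (5), $\varphi(\hat z)\ge0$ for every survivor $z$.

Put $\rho=\eta/10$. The set $K$ lies in the ball of radius $\lambda$ of the seminorm $\|y\|_K=\sup_{y'\in K}|B(y,y')|$. By the usual volume bound for separated sets, $K$ is covered by at most $(1+2/\rho)^{2s+2}$ convex cells

$$P=\{y\in K:\|y-\bar y\|_K\le\rho\lambda\},\qquad \bar y\in K.$$

On such a cell, $|B(y,y)-B(\bar y,\bar y)|\le2\rho\lambda$. Call the cell *bad* if $B(\bar y,\bar y)\le-3\rho\lambda$.

Set $\gamma=(2+16GR/(\rho\lambda))^{-1}$ and $T=\lfloor3(2s+1)\ln(1/\gamma)\rfloor+1$. For each bad cell $P$, start from $P_0=P$. At step $k$, obtain $\varphi_k$ at the centroid $y_k$ of $P_k$, and put

$$P_{k+1}=\{y\in P_k:\varphi_k(y)>\varphi_k(y_k)\}.$$

Stop after $T$ steps, or earlier if the set is empty. Centroids and volumes are taken in the affine hull of $P$, which has dimension at most $2s+1$ and is shared by every nonempty $P_k$. The total number of evaluations is at most (7).

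Suppose that some $y\in P$ satisfies $\varphi_k(y)\ge0$ for all $k$. By (8), $\varphi_k(y_k)\le-\rho\lambda/2$, whereas $\varphi_k\ge-4\gamma GR>-\rho\lambda/2$ on $(1-\gamma)y+\gamma P$. Every $P_k$ therefore contains this set, whose relative volume is at least $\gamma^{2s+1}$. Grünbaum's theorem bounds the relative volume of $P_T$ by $(1-1/e)^T<\gamma^{2s+1}$, a contradiction.

Now let $z,z'\in U$ survive, and put $y=(\hat z+\hat z')/2$. All the functions $\varphi_k$ are nonnegative at $y$, so $y$ lies in a cell that is not bad. Hence $\frac12c_i(z,z')=B(y,y)\ge-5\rho\lambda$, as claimed. □

A direct use of Lemma 2 on all elements would require $\eta$ of order $1/m$, and hence polynomially many rounds. The recursion below works with $\eta=m^{-o(1)}$ for fixed $s$. Its input is the following object.

**Definition 1.** A *task of rank $r$* is a tuple $(J,U,M,a,\lambda)$ of known data. Here $J=\{p+1,\dots,q\}$ is an interval of elements, $U\subseteq\Omega_0$, and $\lambda>0$. The kernels $M_p,\dots,M_q$ on $U\times U$ have rank at most $r$, and the weights $a_i$, $i\in J$, map $U$ to $[0,\infty)$. Writing $\Delta_iM=M_i-M_{i-1}$ and $a_J=\sum_{i\in J}a_i$, we require for all $z,z'\in U$ that

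$$|M_j(z,z')|\le\lambda,\qquad |c_i(z,z')-\Delta_iM(z,z')|\le a_i(z)+a_i(z'),\qquad a_J(z)\le\lambda. \tag{9}$$

We call $p,\dots,q$ the *nodes* of $J$, and say that element $i$ joins nodes $i-1$ and $i$. A task keeps its data when members of $U$ are later discarded.

Fix the parameters

$$\ell=\Big\lceil\frac{\sqrt{\log m}}{s}\Big\rceil,\quad \Lambda=2^\ell,\quad D=\Big\lceil\frac{\log m}{\ell}\Big\rceil,\quad \theta_r=\frac{(420D^2\Lambda^4)^{r-2s-2}}{100D^2\Lambda^2},\quad \eta=\frac{\theta_0}{4}. \tag{10}$$

Thus $\Lambda\ge2$ and $\Lambda^D\ge m$. For a *pivot* $(v,w)\in U\times U$, define

$$M_j'(z,z')=M_j(z,z')-\frac{M_j(z,w)M_j(v,z')}{M_j(v,w)}, \tag{11}$$

$$a_i'(z)=a_i(z)+2\Lambda|\Delta_iM(z,w)|+2\Lambda|\Delta_iM(v,z)|+2\Lambda^2|\Delta_iM(v,w)|. \tag{12}$$

---

**Algorithm 1** $\mathrm{Reduce}(J,U,M,a,\lambda;d)$, for $|J|\le\Lambda^d$

1. If $J$ or $U$ is empty, return. If $d=0$, so that $J=\{i\}$, run $\mathrm{Prune}(i,U,4\lambda)$ and return.
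2. Put $\lambda'=\lambda/\Lambda$. Split $J$ into at most $\Lambda$ intervals $J_k$ of length at most $\Lambda^{d-1}$. Perform Steps 3–6 for all $k$ in parallel.
3. Run $\mathrm{Reduce}(J_k,U,M,a,\lambda;d-1)$.
4. Let $U_k$ consist of the surviving $z\in U$ with $a_{J_k}(z)\le\lambda'/8$.
5. Divide the nodes of $J_k$ into three consecutive ranges, any of which may be empty.
   - The *right range* starts at the first node $j$ at which $M_j(v,w)>\lambda'$ for some $v,w\in U_k$. Such a pair is its pivot.
   - Among the remaining nodes, the *left range* ends at the last node $j$ at which $M_j(v,w)<-\lambda'$ for some $v,w\in U_k$. Such a pair is its pivot.
   - The other nodes form the *middle range*.
6. For each range, let $J'$ be the set of elements joining two of its nodes. Run the following in parallel.
   - On the middle range, $\mathrm{Reduce}(J',U_k,M,a,\lambda';d-1)$.
   - On the left and right ranges, $\mathrm{Reduce}(J',U_k,M',a',13\Lambda^2\lambda;d-1)$, using (11)–(12) with the pivot of that range.
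   - On each of the at most two elements $i$ joining different ranges, $\mathrm{Prune}(i,U_k,4\lambda)$.

---

**Algorithm 2** Rank-reduction method with tolerance $\delta>0$

1. Set $\Omega=\Omega_0$ and $\nu=4mGR$.
2. While $\nu>\mu\delta^2$:
   - choose $z^0\in\Omega$ and put $a_i(z)=2\mu\|(x-x^0)_{V_i}\|^2$;
   - run $\mathrm{Reduce}(\{1,\dots,m\},\Omega,I,a,2\nu;D)$;
   - replace $\Omega$ by its survivors and $\nu$ by $\nu/2$.
3. Return the component $x$ of any member of $\Omega$.

---

*Remark 1.* All choices are made by a fixed rule, so each query depends only on the known data and earlier answers. The candidate sets are high-dimensional, and we claim no efficient way to manipulate them.

### 2.2 | Convergence analysis

In an almost nondecreasing sequence of kernels, a large positive entry stays large. It can therefore serve as a pivot along a whole range. The next lemma shows that the cost of this elimination does not depend on the length of the range.

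**Lemma 3.** *Let Algorithm 1 be applied to a task of rank $r$. Suppose that $N_{J_k}\le\lambda'/4$ on $U_k\times U_k$. Then the call on the middle range receives a task of rank $r$. If the left or right range is nonempty, then $r\ge1$ and the call on that range receives a task of rank $r-1$.*

*Proof.* On the middle range, $|M_j|\le\lambda'$ on $U_k\times U_k$ by Step 5, and $a_{J'}\le\lambda'/8$ by Step 4. This proves the first assertion.

For $z,z'\in U_k$, relation (9) gives

$$\sum_{i\in J_k}\max\{0,-\Delta_iM(z,z')\}\le N_{J_k}(z,z')+a_{J_k}(z)+a_{J_k}(z')\le\frac{\lambda'}2. \tag{13}$$

Total variation equals the net change plus twice the total decrease. Hence

$$\sum_{i\in J_k}|\Delta_iM(z,z')|\le2\lambda+\lambda'\le3\lambda. \tag{14}$$

By (13), the pivot entry of the right range is at least $\lambda'/2$ throughout that range. Similarly, the pivot entry of the left range is at most $-\lambda'/2$ throughout its range. In either case,

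$$|M_j(v,w)|\ge\frac{\lambda}{2\Lambda}. \tag{15}$$

In particular, $r\ge1$ and (11) is well defined. If $M_j(z,z')=X(z)^\top Y(z')$, then

$$M_j'(z,z')=X(z)^\top\Big(\mathrm{Id}-\frac{Y(w)X(v)^\top}{X(v)^\top Y(w)}\Big)Y(z').$$

The matrix in parentheses annihilates $Y(w)\neq0$, so $M_j'$ has rank at most $r-1$. By (15), $|M_j'|\le\lambda+2\Lambda\lambda\le13\Lambda^2\lambda$.

Next, write $f_j=M_j(z,w)$, $g_j=M_j(v,z')$ and $h_j=M_j(v,w)$. Then

$$\frac{f_ig_i}{h_i}-\frac{f_{i-1}g_{i-1}}{h_{i-1}}=\frac{g_i}{h_i}\Delta_if+\frac{f_{i-1}}{h_i}\Delta_ig-\frac{f_{i-1}g_{i-1}}{h_{i-1}h_i}\Delta_ih.$$

By (15), the absolute value of this expression is at most $2\Lambda|\Delta_if|+2\Lambda|\Delta_ig|+4\Lambda^2|\Delta_ih|$. Together with (9) and (12), this yields

$$|c_i(z,z')-\Delta_iM'(z,z')|\le a_i'(z)+a_i'(z').$$

Finally, (14) and $\Lambda\ge2$ give $a'_{J'}(z)\le(1+12\Lambda+6\Lambda^2)\lambda\le13\Lambda^2\lambda$. □

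A *stage* consists of at most one call of Prune on each element, with all these calls running in parallel.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $0\le d\le D$ and $0\le r\le2s+2$, and let $(J,U,M,a,\lambda)$ be a task of rank $r$ with $|J|\le\Lambda^d$. Then Algorithm 1 is well defined, evaluates only elements of $J$, and takes at most $2^d$ stages. Every call of Prune has last argument at least $\Lambda^{-d}\lambda$. Afterward, all surviving $z,z'\in U$ satisfy*

$$N_J(z,z')\le\theta_r(d+1)\big[\lambda+8d\Lambda\big(a_J(z)+a_J(z')\big)\big]. \tag{16}$$

*Proof.* We use induction on $d$, for all $r$ simultaneously. By (9), $|c_i|\le4\lambda$ on $U\times U$. Each direct call of Prune in Step 1 or Step 6 is therefore legitimate, and leaves a defect of at most $4\eta\lambda=\theta_0\lambda$ on its element. This settles $d=0$.

Let $d\ge1$. By the induction hypothesis and the last inequality in (9), a call at depth $d-1$ on a task of rank $\tilde r$ with scale $\tilde\lambda$ leaves a defect of at most

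$$\theta_{\tilde r}\,d\,\big(1+16(d-1)\Lambda\big)\tilde\lambda\le16D^2\Lambda\theta_{\tilde r}\tilde\lambda. \tag{17}$$

Since $\theta_r\le1/(100D^2\Lambda^2)$, Step 3 leaves $N_{J_k}\le\lambda'/4$ on $U_k\times U_k$. Lemma 3 applies, so the induction hypothesis covers the recursive calls in Step 6.

Calls that run in parallel use disjoint sets of elements. Steps 3 and 6 thus take at most $2^{d-1}$ stages each. Every recursive call has scale at least $\lambda/\Lambda$, which proves the assertion on the arguments of Prune.

It remains to prove (16). Fix two final survivors $z,z'\in U$, and put $\beta_k=a_{J_k}(z)+a_{J_k}(z')$. For each $k$ there are two cases.

(i) *At least one of $z,z'$ is outside $U_k$.* Both survived Step 3, so $\beta_k>\lambda'/8$, that is, $\lambda<8\Lambda\beta_k$. The guarantee of Step 3 gives

$$N_{J_k}(z,z')\le\theta_rd\,[\lambda+8(d-1)\Lambda\beta_k]\le8\theta_rd^2\Lambda\beta_k.$$

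(ii) *Both belong to $U_k$.* The middle range contributes at most $\theta_rd\,[\lambda'+8(d-1)\Lambda\beta_k]$. If the other two ranges are empty, nothing else contributes. Otherwise $r\ge1$. By Lemma 3 and (17), those ranges and the at most two joining elements contribute at most

$$2\cdot16D^2\Lambda\theta_{r-1}\cdot13\Lambda^2\lambda+2\theta_0\lambda\le418D^2\Lambda^3\theta_{r-1}\lambda\le\theta_r\lambda'.$$

In both cases,

$$N_{J_k}(z,z')\le\theta_r\big[(d+1)\lambda'+8d^2\Lambda\beta_k\big].$$

There are at most $\Lambda$ intervals $J_k$, and $\sum_k\beta_k=a_J(z)+a_J(z')$. Summing over $k$ proves (16). □

### 2.3 | Convergence rate analysis

We can now state the main result.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Then Algorithm 2 returns a point $x$ with $\|x\|\le R$ and $\|x-x^\mu\|\le\delta$ after at most*

$$\Psi(m,s)\,\log^2\Big(2+\frac{GR}{\mu\delta^2}\Big)$$

*rounds.*

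*Proof.* We first show that $N\le\nu$ on $\Omega\times\Omega$ whenever the loop condition is tested. This holds initially because $|c_i|\le4GR$.

Suppose that it holds at the start of a pass. By Lemma 1, $|I_j|\le\nu$ and $\sum_ia_i(z)=2\mu\|x-x^0\|^2\le2\nu$. Moreover,

$$|c_i(z,z')-\Delta_iI(z,z')|=e_i(z,z')\le a_i(z)+a_i(z').$$

The input of Reduce is therefore a task of rank $2s+2$ with $\lambda=2\nu$. By Theorem 1, its survivors satisfy

$$N\le\theta_{2s+2}(D+1)(1+16D\Lambda)\cdot2\nu\le\frac{34D^2\Lambda}{100D^2\Lambda^2}\cdot2\nu\le\frac\nu2.$$

This proves the invariant. Since $z^\mu$ survives, (6) gives $\|x-x^\mu\|\le\delta$ at termination.

To count rounds, put $\Xi=\log(2+GR/(\mu\delta^2))\ge1$. There are at most $\Xi+\log m+3$ passes, each with at most $2^D$ stages. Every call of Prune has last argument at least $\Lambda^{-D}\mu\delta^2$. By (7), a stage takes at most

$$(21/\eta)^{2s+2}\cdot O\big(s\,(\Xi+\ell D+\log(1/\eta))\big)$$

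rounds. From (10),

$$D\le\min\{s\sqrt{\log m},\,\log m\}+1,\qquad \ell D=O(\log m),$$

$$\log(1/\eta)=O\big(s(\ell+\log D)\big)=O\big(\sqrt{\log m}+s\log\log m\big).$$

The product of the three counts is at most $2^{O(s\sqrt{\log m}+s^2\log\log m)}\,\Xi^2$, with absolute implied constants. □

## 3 | EXTENSION TO CONSTRAINED MONOTONE EQUATIONS

Since $\mu$ enters Theorem 2 only through a logarithm, the regularization can be made very weak. We use this to solve (1).

**Assumption 4.** The elements are single-valued and continuous on their whole spaces. The known set $C$ is a product of closed convex sets, and the variables of each factor lie in a single $S_i$. Problem (1) has a solution $x^*$ with $\|x^*\|\le R$.

Every box has the required form, including the orthant $\mathbb R^n_+$ used in [2].

**Theorem 3.** *Suppose that $Q$ has the form (2) and that Assumptions 1, 2 and 4 hold. For every $\tau\in(0,1/2]$, a deterministic method uses $O(\Psi(m,s)\log^2(1/\tau))$ rounds and returns $\bar x\in C$ such that, for some point $y$ with $\|y\|\le R$,*

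$$\|\bar x-y\|\le\tau R,\qquad\|Q(y)\|\le\tau G. \tag{18}$$

*In particular, the following statements hold.*

*(i) Suppose that $\|Q(x)-Q(x')\|\le L\|x-x'\|^\alpha$ on the ball of radius $2R$, with known $L$ and $\alpha\in(0,1]$. Then a point $\bar x\in C$ with $\|Q(\bar x)\|\le\varepsilon$ is found in*

$$O\Big(\frac{\Psi(m,s)}{\alpha^2}\log^2\Big(2+\frac{G+LR^\alpha}{\varepsilon}\Big)\Big)$$

*rounds.*

*(ii) If $Q$ is strongly monotone on $\mathbb R^n$ with modulus $\sigma$, then $\|\bar x-x^*\|\le\tau(R+G/\sigma)$, whatever the modulus of continuity of $Q$.*

*Proof.* Assign each factor of $C$ to one element containing its variables. Let $C_i\subseteq\mathbb R^{S_i}$ be the set cut out by the factors assigned to $i$. With $P_{C_i}$ denoting Euclidean projection, define

$$\tilde A_i(\xi)=A_i(\xi)+\frac GR\big(\xi-P_{C_i}[\xi]\big).$$

These elements are monotone. Since $E_ix^*\in C_i$, they are bounded by $3G$ for $\|\xi\|\le R$.

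Take $\mu=\tau^2G/R$. Problem (4) for the new elements reads

$$Q(y)+\frac GR\big(y-P_C[y]\big)+\mu y=0. \tag{19}$$

A continuous strongly monotone mapping on $\mathbb R^n$ has a unique zero [20], so (19) has a solution $y$. Take the inner product of (19) with $y-x^*$. Using $Q(y)^\top(y-x^*)\ge0$ and $(y-P_C[y])^\top(y-x^*)\ge\operatorname{dist}^2(y,C)$, we obtain

$$\frac GR\operatorname{dist}^2(y,C)\le\mu\,y^\top(x^*-y)\le\mu\|y\|\,(R-\|y\|).$$

Hence $\|y\|\le R$ and $\operatorname{dist}(y,C)\le\tau R/2$. Equation (19) then gives $\|Q(y)\|\le\tau G/2+\tau^2G\le\tau G$.

Apply Theorem 2 with $\delta=\tau R/2$, and let $\bar x$ be the projection of its output onto $C$. Since the projection is nonexpansive, $\|\bar x-y\|\le\delta+\operatorname{dist}(y,C)\le\tau R$. This proves (18). The round count follows from $3GR/(\mu\delta^2)=12\tau^{-4}$.

For (i), relation (18) gives $\|Q(\bar x)\|\le\tau^\alpha(G+LR^\alpha)$. It suffices to take $\tau=\min\{1/2,(\varepsilon/(G+LR^\alpha))^{1/\alpha}\}$. For (ii), use $\sigma\|y-x^*\|\le\|Q(y)\|$. □

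## 4 | APPLICATIONS

### 4.1 | Application in nonsmooth convex optimization

**Corollary 1.** *Suppose that Assumption 1 holds. Let $f(x)=\sum_if_i(E_ix)$, where each $f_i$ is finite and convex, with subgradients of norm at most $G$ on the ball of radius $R$. Suppose that $f$ has a minimizer $x^*$ with $\|x^*\|\le R$. Then $O(\Psi(m,s)\log^2(2+mGR/\varepsilon))$ rounds of element subgradient evaluations yield a point $x$ with $f(x)-f(x^*)\le\varepsilon$.*

*Proof.* Take $A_i=\partial f_i$ and $\mu=\varepsilon/R^2$. The minimizer $x^\mu$ of $f+\frac\mu2\|\cdot\|^2$ solves (4). Comparison with $x^*$ gives $\|x^\mu\|\le R$ and $f(x^\mu)\le f(x^*)+\varepsilon/2$. Since $f$ is $mG$-Lipschitz on the ball of radius $R$, Theorem 2 with $\delta=\varepsilon/(2mG)$ gives the result. □

Problem 10 of [2] is the optimality condition of such a function with $s=2$, namely $\frac14\sum_{i<n}(x_i^2+x_{i+1}^2)^2-\sum_{i<n}x_i$.

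### 4.2 | Application in diagonally dominant equations

Here only values of $Q$ are available. Write $x=(x_1,\dots,x_m)$ and $Q=(q_1,\dots,q_m)$ in $m\ge4$ blocks of size $p$. Suppose that $q_i$ depends only on the blocks $x_j$ with $|i-j|\le b$. Let $l_{ij}\ge0$ be known numbers that vanish unless $0<|i-j|\le b$. We assume that for all $i$, $x$ and $h$,

$$\big(q_i(x+h)-q_i(x)\big)^\top h_i\ge\frac12\sum_j(l_{ij}+l_{ji})\|h_i\|^2-\sum_jl_{ij}\|h_i\|\|h_j\|. \tag{20}$$

This dominance need not be strict, so the system may be arbitrarily ill-conditioned.

**Corollary 2.** *Let $Q$ be continuous and satisfy (20), and let $C$ be a box. Suppose that (1) has a solution of norm at most $R$, and that $G$ bounds $\|q_i(x)\|+\frac R2\sum_j(l_{ij}+l_{ji})$ for all $i$ and $\|x\|\le R$. Then the conclusions of Theorem 3 hold with $s=(2b+1)p$, with each round replaced by $2b+1$ evaluations of $Q$.*

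*Proof.* Let $S_i$ consist of the blocks $j$ with $|i-j|\le b$. Define $A_i(\xi)$ to have block $i$ equal to $q_i(\xi)-\frac12\sum_jl_{ji}\xi_i$, and block $j\ne i$ equal to $\frac12l_{ij}\xi_j$. The linear terms cancel in the sum, so (2) holds. The elements are bounded by $G$ for $\|\xi\|\le R$. By (20),

$$\big(A_i(\xi+h)-A_i(\xi)\big)^\top h\ge\frac12\sum_jl_{ij}\big(\|h_i\|-\|h_j\|\big)^2\ge0.$$

Elements whose indices agree modulo $2b+1$ have disjoint variables. As in the grouping technique of [9], one evaluation of $Q$ evaluates all of them at independently chosen points. □

Problems 1, 3 and 7 of [2] satisfy (20) with $p=b=1$. So does Problem 2 when $n\ge8$, with $l_{i,i\pm1}=e/(n+1)$.

### 4.3 | Application in nonexpansive recursions

Parallel-in-time methods [21] seek to compute a long trajectory without following it step by step. For nonexpansive maps in fixed dimension, this is possible in the worst case.

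**Corollary 3.** *Let $m\ge4$, and let $\phi_1,\dots,\phi_m:\mathbb R^p\to\mathbb R^p$ be nonexpansive with $\|\phi_i(0)\|\le1$. Put $x_0^*=0$ and $x_i^*=\phi_i(x_{i-1}^*)$. For $0<\varepsilon<1$, all the points $x_i^*$ can be computed to accuracy $\varepsilon$ in $O(\Psi(m,3p)\log^2(m/\varepsilon))$ rounds, each of which evaluates every $\phi_i$ once.*

*Proof.* Put $q_i(x)=x_i-\phi_i(x_{i-1})$, with $x_0=0$. Condition (20) holds with $l_{i,i-1}=1$ for $i\ge2$ and all other $l_{ij}=0$. Each element in the proof of Corollary 2 needs one value of $\phi_i$.

Since $\|x_i^*\|\le i$, Theorem 3(i) applies with $C=\mathbb R^{mp}$, $R=m^2$, $G=4R$, $L=2$ and $\alpha=1$. Nonexpansiveness gives

$$\|x_i-x_i^*\|\le\sum_{j\le i}\|q_j(x)\|\le\sqrt m\,\|Q(x)\|,$$

so residual $\varepsilon/\sqrt m$ suffices. □

## 5 | CONCLUSIONS

For a sum of $m$ separately accessible monotone elements of fixed width, with known size bounds, the regularized equation can be solved in $2^{O(\sqrt{\log m})}$ rounds times a squared logarithm. For Hölder continuous mappings and box constraints, the same is true of problem (1). On this class, neither the length of the chain nor its conditioning forces a polynomial number of rounds. The result concerns evaluations only. Its constants are large, and we do not propose the method as a practical replacement for projection methods.

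Four questions remain open.

1. We have no matching lower bound. Can $2^{O(\sqrt{\log m})}$ be replaced by a power of $\log m$?
2. Does a similar bound hold for every banded monotone mapping when only $Q$ can be evaluated? Our proof needs monotone elements, and even a convex partially separable function need not split into convex elements on the same variables [22].
3. Can paths be replaced by trees of bounded width?
4. Can the bound be attained with nearly linear arithmetic and storage?

## REFERENCES

1. M. V. Solodov and B. F. Svaiter, *A globally convergent inexact Newton method for systems of monotone equations*, Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, pp. 355–369.
2. Z. Yuan, H. Shao, X. Zeng, P. Liu, X. Rong, and J. Zhou, *An improved Dai-Liao-style hybrid conjugate gradient-based method for solving unconstrained nonconvex optimization and extension to constrained nonlinear monotone equations*, Math. Meth. Appl. Sci. **48** (2025), 1563–1588.
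3. K. Hamiss, M. Alshahrani, and M. N. Syed, *Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity*, arXiv:2605.15570, 2026.
4. J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, Proc. COLT, 2020.
5. T. Yoon and E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, Proc. ICML, 2021.
6. A. Nemirovski, S. Onn, and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. **35** (2010), 52–78.
7. A. Griewank and Ph. L. Toint, *Partitioned variable metric updates for large structured optimization problems*, Numer. Math. **39** (1982), 119–137.
8. B. M. Irons, *A frontal solution program for finite element analysis*, Int. J. Numer. Meth. Eng. **2** (1970), 5–32.
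9. A. R. Curtis, M. J. D. Powell, and J. K. Reid, *On the estimation of sparse Jacobian matrices*, J. Inst. Math. Appl. **13** (1974), 117–119.
10. L. K. Schubert, *Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian*, Math. Comp. **24** (1970), 27–30.
11. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.
12. Q. Zhou, *Optimal oracle complexity for finite-sum monotone inclusions*, arXiv:2610.05038, 2026.
13. G. Lan, *Complexity of stochastic dual dynamic programming*, Math. Program. **191** (2022), 717–754.
14. D. S. Hochbaum and J. G. Shanthikumar, *Convex separable optimization is not much harder than linear optimization*, J. ACM **37** (1990), 843–862.
15. A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, *Sparsifying generalized linear models*, arXiv:2311.18145, 2023.
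16. S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20** (1988), 59–65.
17. A. Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl. **6** (1965), 286–290.
18. B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. **10** (1960), 1257–1261.
19. M. T. Chu, R. E. Funderlic, and G. H. Golub, *A rank-one reduction formula and its applications to matrix factorizations*, SIAM Rev. **37** (1995), 512–530.
20. G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.
21. J.-L. Lions, Y. Maday, and G. Turinici, *Résolution d'EDP par un schéma en temps « pararéel »*, C. R. Acad. Sci. Paris Sér. I Math. **332** (2001), 661–668.
22. A. Griewank and Ph. L. Toint, *On the existence of convex decompositions of partially separable functions*, Math. Program. **28** (1984), 25–49.
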